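# Sharp Evaluation Bounds for 0–1 Minimization with Discontinuous Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We count the penalty function values needed to minimize a given function of $n$ binary variables under $r$ unknown polynomial inequality constraints of degree at most $D$, where $Dr\le n$. With the discontinuous sum and maximum penalties of Zheng and Zhang, or any other symmetric function of the violations, every deterministic method needs $\binom{n}{Dr}-1$ evaluations in the worst case. Randomization saves at most a constant factor. For fixed $r$ and $D$, the maximum penalty attains the bound asymptotically. Giving each constraint its own jump reduces the count to at most $r(n+1)+1$ for linear constraints. More generally, with $m$ different jumps the best order is $n^{D\lceil r/m\rceil}$, and we find the leading constant. The last statement concerns fixed penalties that increase continuously with each single violation; for $D=1$, constraints with equal jumps must be treated alike up to scaling. Only evaluations are counted, not arithmetic operations.

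**Keywords**—Discontinuous penalty functions, Integer programming, Evaluation complexity, Lower bounds.

## 1. INTRODUCTION

Let $X=\{0,1\}^n$, let $f:X\to\mathbb R$, and let $g_1,\dots,g_r$ be real polynomials of degree at most $D\ge1$. We study the problem

$$c^*=\min_{x\in S}f(x),\qquad S=\{x\in X: g_i(x)\le0,\ i=1,\dots,r\}\ne\emptyset. \tag{1}$$

Write $v_i(x)=\max(g_i(x),0)$ for the violations. Zheng and Zhang [1] replace a constrained problem by the minimization of $f+\alpha p$. Here $p=0$ on $S$, and $p=\delta+d$ outside $S$, with a jump $\delta>0$. Their two examples are

$$p(x)=\delta+\sum_i v_i(x)^\rho\quad\text{and}\quad p(x)=\delta+\max_i v_i(x)^\rho,\qquad x\notin S, \tag{2}$$

with $\rho>0$. The jump makes the penalty exact without a constraint qualification. They illustrate the efficiency of the approach by the number of function evaluations spent on a polynomial integer program [1, Remark 7.1]. We ask how small this number can be made in the worst case, by changing either the algorithm or the penalty.

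The closest earlier bounds concern other kinds of information. Messana, Chen, Lodi and Ceselli [2, Theorem 1] consider 0–1 programs in which one learns only whether a constraint holds. Even for one knapsack constraint, relative accuracy $\epsilon$ then requires $\Omega(n^{1/\epsilon})$ queries. Their proof hides a feasible point in a layer of the cube; oracle bounds for knapsack problems go back at least to [3]. Such instances are easy once the size of the violation is reported, since $n+2$ values of (2) suffice for one linear constraint (Theorem 5.1). Bei, Chen and Zhang [4] treat continuous linear programs with an oracle that names a violated constraint. Filmus, Kawase, Kobayashi and Yamaguchi [5] use values of a maximum of linear functions on the cube, but they maximize it. We know of no earlier sharp bound for solving (1) from penalty values.

The cost turns out to depend on how many constraints share a jump. Suppose that the largest such number is $s$, and that $\nu$ different jumps are each shared by $s$ constraints. For fixed $r$ and $D$, the optimal number of evaluations is

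$$(\nu+o(1))\binom{n}{Ds},\qquad n\to\infty. \tag{3}$$

The optimum is taken over all deterministic methods and all regular penalties with these jumps, which must also be balanced if $D=1$ (Definition 2.2). The penalties (2) satisfy both conditions and are the worst case, $s=r$. The best case, $s=1$, gives order $n^D$.

Section 2 describes the model. The lower bound in (3) is proved in Section 3. Section 4 gives weaker bounds, with exponents that still grow with $r$, for a single jump and an arbitrary continuous $d$. An algorithm attaining (3) is given in Section 5, and examples follow in Section 6.

## 2. PENALTY RULES AND FUNCTION EVALUATIONS

With the discrete topology and the counting measure, problem (1) satisfies Assumptions (A), (R) and (M) of [1]. We identify $x\in X$ with its support and put $|x|=\sum_jx_j$. Let $V_k$ be the space of functions on $X$ given by polynomials of degree at most $k$. Its dimension is

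$$B(n,k)=\sum_{j=0}^{k}\binom nj .$$

### 2.1. Penalty Rules and Their Jumps

**Definition 2.1.** A *penalty rule* is a function $P:[0,\infty)^r\to[0,\infty)$ that vanishes exactly at the origin. It gives the penalty function $p(x)=P(v(x))$. The rule is *symmetric* if it is invariant under permutations of its arguments.

**Definition 2.2.** Put $\varphi_i(t)=P(te_i)$, where $e_i$ is the $i$th unit vector. The rule is *regular* if each $\varphi_i$ is continuous and strictly increasing on $(0,\infty)$. The number $\delta_i=\varphi_i(0+)\ge0$ is then the *jump* of the $i$th constraint, and the constraints with a given jump form a *class*. A regular rule is *balanced* if, for each class $I_j$, there are a function $\psi_j$ and weights $w_i>0$ such that $\varphi_i(t)=\psi_j(w_it)$ for all $i\in I_j$ and $t>0$.

**Remark 2.1.** These conditions involve only the coordinate axes. The rules (2) are regular and balanced, with one class. The same is true of their weighted versions and of the case $\delta=0$, which includes the $\ell_1$ and quadratic penalties.

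### 2.2. Methods and Their Cost

A method is given $n,r,D,f$ and $P$, but not $g$. In one *evaluation* it chooses $x\in X$ and $\alpha>0$, using all previous answers, and receives the exact value $f(x)+\alpha p(x)$. This is equivalent to receiving $p(x)$. At the end it returns a point of $X$. No other restriction is imposed. In particular, the model covers every Monte Carlo implementation of the algorithm of [1] that sees the constraints only through the penalized function.

**Definition 2.3.** $N(P)$ is the least integer such that, for every $f$, some deterministic method returns a minimizer of (1) within $N(P)$ evaluations for all $g\in V_D^r$ with $S\neq\emptyset$.

### 2.3. Hidden Families

**Definition 2.4.** A *hidden family of size $M$* consists of $M$ problems (1) with a common objective such that

1. their sets of minimizers $H_1,\dots,H_M$ are pairwise disjoint;
2. there is one function $h:X\to\mathbb R$ such that, for every $\omega$, the penalty function of the $\omega$th problem equals $h$ outside $H_\omega$.

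The next lemma is the standard needle argument of black-box complexity [6].

**Lemma 2.1.** *Suppose that a hidden family of size $M$ exists. Then every randomized method using at most $q$ evaluations succeeds with probability at most $(q+1)/M$ on some member. In particular, $N(P)\ge M-1$.*

**Proof.** We may assume $q+1<M$. Fix the random choices of the method and answer it according to $h$. Including its output, it names at most $q+1$ points, and these meet at most $q+1$ of the sets $H_\omega$. On every other member the true run is identical to this one, so its output is not a minimizer. Now average over the members and the random choices. ∎

All our families are built from the following polynomials. Let $a$ be a set of $Ds$ coordinates, split in some fixed way into $s$ blocks of size $D$. Let $u_i(x)$ be the product of the variables in the $i$th block, and put

$$\sigma_i^a(x)=u_i(x)+\sum_{l<i}\bigl(1-u_l(x)\bigr),\qquad i=1,\dots,s. \tag{4}$$

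**Lemma 2.2.** *The functions $\sigma^a_i$ belong to $V_D$ and take nonnegative integer values. If $x\supseteq a$, none of them vanishes at $x$. Otherwise exactly one does.*

**Proof.** Each term of (4) is $0$ or $1$. The sum vanishes if and only if $i$ is the first index with $u_i(x)=0$. ∎

## 3. LOWER BOUNDS FOR DISCONTINUOUS PENALTY FUNCTIONS

A penalty reports the size of a violation, so hiding the feasible set is not enough. We arrange that each infeasible point violates exactly one constraint, by an amount that does not depend on the minimizer.

**Theorem 3.1.** *Let $P$ be symmetric and let $k=Dr\le n$. There is a hidden family of size $\binom nk$ with objective $|x|$ and integer coefficients. Hence*

$$N(P)\ge\binom n{Dr}-1 .$$

**Proof.** For each $k$-element set $a$, use (4) with $s=r$ and define

$$g_i(x)=k+1-|x|-(k+1)\,\sigma_i^a(x),\qquad i=1,\dots,r. \tag{5}$$

Then $g_i(x)>0$ if and only if $|x|\le k$ and $\sigma^a_i(x)=0$, and in that case $g_i(x)=k+1-|x|$. The only point with $|x|\le k$ and $x\supseteq a$ is $a$ itself. By Lemma 2.2,

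$$S=\{a\}\cup\{x:|x|>k\},$$

so $a$ is the unique minimizer. At every infeasible point, $v(x)=(k+1-|x|)e_i$ for some $i$. By symmetry, for all $x\ne a$,

$$p(x)=\begin{cases}P\bigl((k+1-|x|)e_1\bigr),&|x|\le k,\\0,&|x|>k.\end{cases}$$

The right side does not depend on $a$. ∎

**Remark 3.1.** Outside the minimizer, even the unordered list of violations is independent of $a$. The bound therefore persists if the method chooses a new symmetric rule at each evaluation, for instance by varying $\delta$ and $\rho$ in (2).

We now allow different jumps.

**Theorem 3.2.** *Let $P$ be regular, and suppose that $P$ is balanced or that $D\ge2$. Let $s$ be the largest size of a class, $\nu$ the number of classes of this size, and $\ell=\lceil\log_2\nu\rceil$. If $n\ge\ell+Ds$, there is a hidden family of size*

$$\nu\binom{n-\ell}{Ds}. \tag{6}$$

*Its objective is linear in the balanced case and quadratic otherwise.*

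**Proof.** Put $k=Ds$ and write $x=(z,y)$, with $z\in\{0,1\}^\ell$ and $y\in\{0,1\}^{n-\ell}$. By repeated bisection, partition $\{0,1\}^\ell$ into $\nu$ subcubes $Z_1,\dots,Z_\nu$. Let $b_j(z)$ count the fixed coordinates of $Z_j$ at which $z$ has the wrong value. This affine function takes nonnegative integer values and vanishes exactly on $Z_j$.

Label the constraints in the $\nu$ largest classes by pairs $(j,i)$, with $1\le j\le\nu$ and $1\le i\le s$. Set all other constraint functions equal to $-1$. A member of the family is specified by an index $J\le\nu$ and a set $a$ of $k$ coordinates of $y$. For this member put

$$\beta_{ji}(z,y)=\begin{cases}b_j(z)+\sigma_i^a(y),&j=J,\\ b_j(z)+i-1,&j\ne J.\end{cases}$$

These functions take nonnegative integer values. If $z\in Z_J$ and $y\supseteq a$, none of them vanishes. At every other point exactly one vanishes, and its first index is the $j$ for which $z\in Z_j$.

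Suppose first that $P$ is balanced. Take $f=|y|$ and

$$g_{ji}=\frac{k+1-|y|-(k+1)\beta_{ji}}{w_{ji}}. \tag{7}$$

As in Theorem 3.1, the feasible points are those with $|y|>k$, together with the set $H=Z_J\times\{a\}$. Thus $H$ is the set of minimizers. At a point outside $H$ with $z\in Z_j$, the penalty is $\psi_j(k+1-|y|)$ if $|y|\le k$, and zero otherwise. It does not depend on $(J,a)$.

Suppose next that $D\ge2$. The functions $\varphi_{j1},\dots,\varphi_{js}$ are continuous, strictly increasing, and have the same limit at $0$. Their ranges therefore have a common point $\eta_j$. Choose $t_{ji}>0$ with $\varphi_{ji}(t_{ji})=\eta_j$. Take $f=(|y|-k)^2$ and

$$g_{ji}=t_{ji}\bigl(1-(|y|-k)^2-\beta_{ji}\bigr). \tag{8}$$

This constraint is violated if and only if $|y|=k$ and $\beta_{ji}=0$, and the violation is then $t_{ji}$. The set of minimizers is again $H$. At a point outside $H$ with $z\in Z_j$, the penalty is $\eta_j$ if $|y|=k$, and zero otherwise.

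In both cases the sets $Z_J\times\{a\}$ are pairwise disjoint, and their number is (6). ∎

**Proposition 3.1.** *For every penalty rule and $n\ge D+\lceil\log_2r\rceil$,*

$$N(P)\ge r\binom{n-\lceil\log_2r\rceil}{D}-1 .$$

**Proof.** Use (7) with $s=1$, $\nu=r$ and all weights equal to one. Outside $H$, the whole vector $v(x)$ is independent of $(J,a)$. The family is therefore hidden for every rule. ∎

## 4. PENALTY FUNCTIONS WITH AN ARBITRARY CONTINUOUS PART

One might keep the form $\delta+d$ and try to escape Section 3 through the choice of $d$. For linear constraints, $d$ could be unbalanced. It could also use the values of the satisfied constraints. We show that the exponent still grows with $r$ in the first case, and also in the second case when $D\ge2$.

**Theorem 4.1.** *Let $D=1$ and $\delta\ge0$. Let $P(v)=\delta+d(v)$ for $v\ne0$, where $d:[0,\infty)^r\to[0,\infty)$ is continuous and vanishes exactly at the origin. If $1\le k\le n$ and $k(k+3)/2\le r$, there is a hidden family of size $\binom nk$ with objective $|x|$.*

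Thus, for fixed $r\ge2$, the cost is $\Omega(n^k)$ with $k=\sqrt{2r}-O(1)$.

**Proof.** We replace each constraint in (5) by several, one for each layer of the cube on which it is violated. Label $k(k+3)/2$ constraints by the pairs $(i,l)$ with $1\le i\le k$ and $i-1\le l\le k$. Set the other constraint functions equal to $-1$. For each $k$-element set $a$, put

$$g_{il}(x)=t_{il}\bigl(l+1-|x|-(k+1)\sigma_i^a(x)\bigr),$$

where the numbers $t_{il}>0$ will not depend on $a$.

The point $a$ and all points with $|x|>k$ are feasible. Let $x\ne a$ and $|x|=l\le k$. There is a unique $i$ with $\sigma_i^a(x)=0$. Since $x$ contains the first $i-1$ elements of $a$, we have $l\ge i-1$. The violation vector at $x$ is

$$v^{il}=\sum_{j=l}^k(j+1-l)\,t_{ij}\,e_{ij}\neq0, \tag{9}$$

where $e_{ij}$ is the unit vector of the constraint $(i,j)$. Hence $a$ is the unique minimizer. It remains to choose the $t_{il}$ so that $d(v^{il})$ depends only on $l$.

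Put $\tau_0=1$. For $l=0,\dots,k$ in turn, define

$$h_l=\tfrac12\min\{d(v):\tau_l\le\|v\|_\infty\le k+1\}>0,$$

and choose $\tau_{l+1}\in(0,\tau_l]$ so small that

$$d(v)<h_l\quad\text{whenever }\|v\|_\infty\le(k+1)\tau_{l+1}.$$

Now fix $i$. We choose $t_{il}\in(0,\tau_l)$ in the opposite order, $l=k,k-1,\dots,i-1$. Suppose that the $t_{ij}$ with $j>l$ have been chosen.

If $t_{il}=0$, the norm of the sum in (9) is at most $(k+1)\tau_{l+1}$, so $d(v^{il})<h_l$. If $t_{il}=\tau_l$, the norm lies between $\tau_l$ and $k+1$, so $d(v^{il})>h_l$. By continuity, some intermediate value gives $d(v^{il})=h_l$.

With this choice, the penalty at $x\ne a$ is $\delta+h_{|x|}$ if $|x|\le k$, and zero otherwise. ∎

In the next theorem the penalty depends on the whole vector $g(x)$. Definition 2.4 and Lemma 2.1 apply without change.

**Theorem 4.2.** *Let $D\ge2$, $\delta\ge0$ and $k=r\lfloor D/2\rfloor\le n$. Let $d:\mathbb R^r\to[0,\infty)$ be continuous and vanish exactly on $(-\infty,0]^r$. Put $p=0$ on $S$ and $p=\delta+d(g)$ elsewhere. Then there is a hidden family of size $\binom nk$ with a quadratic objective.*

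**Proof.** Split a $k$-element set $a$ into $r$ blocks of size $\lfloor D/2\rfloor$. Let $u(x)$ count the blocks contained in $x$, so that $u\in V_{\lfloor D/2\rfloor}$. For $t$ in the simplex $\Delta=\{t\ge0:\sum_it_i=1\}$, take $f=(|x|-k)^2$ and

$$g_i(x)=t_i\bigl(1-(|x|-k)^2-(u(x)+1-i)^2\bigr),\qquad i=1,\dots,r.$$

All points with $|x|\ne k$ are feasible. So is $a$, since $u(a)=r$. At any other point with $|x|=k$, the number $j=u(x)+1$ lies in $\{1,\dots,r\}$, and $d(g(x))$ equals

$$F_j(t)=d\Bigl(\bigl(t_i(1-(j-i)^2)\bigr)_{i=1}^r\Bigr).$$

The function $F_j$ is continuous, does not depend on $a$, and is positive exactly when $t_j>0$.

We use the Knaster–Kuratowski–Mazurkiewicz lemma [7]. It states that closed sets $C_1,\dots,C_r\subset\Delta$ have a common point if each face $\operatorname{conv}\{e_j:j\in T\}$ is covered by the sets $C_j$ with $j\in T$. Take

$$C_j=\{t\in\Delta:F_j(t)=\max_iF_i(t)\}.$$

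The maximum is positive, so it is attained only at indices with $t_j>0$. This gives the covering property.

At a common point $t$, all $F_j(t)$ equal one number $\eta>0$. For this $t$, the point $a$ is the unique minimizer. Outside $a$, the penalty is $\delta+\eta$ if $|x|=k$, and zero otherwise. ∎

## 5. A PENALTY ALGORITHM

Partition the constraints into classes $I_1,\dots,I_m$ of sizes $r_1,\dots,r_m$, and let $0\le\gamma_1<\dots<\gamma_m$. Choose continuous, strictly increasing functions $\psi_j$ on $(0,\infty)$ with $\psi_j(0+)=\gamma_j$, and with $\psi_j<\gamma_{j+1}$ for $j<m$. For example, take $\psi_j(t)=\gamma_j+\kappa t/(1+t)$ with a small $\kappa>0$.

**Definition 5.1.** The associated *layered rule* is

$$P(0)=0,\qquad P(v)=\max\{\psi_j(v_i):1\le j\le m,\ i\in I_j,\ v_i>0\}\quad(v\ne0). \tag{10}$$

This rule is regular and balanced, with classes $I_j$ and jumps $\gamma_j$. It is lower semicontinuous, being a maximum of lower semicontinuous functions. For $m=1$ and $\psi_1(t)=\delta+t^\rho$, it is the maximum penalty in (2). If $\alpha\gamma_1>c^*-\min_Xf$, then $f+\alpha p>c^*$ outside $S$. Hence the exactness obtained in [1] is retained when $\gamma_1>0$.

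The ranges of the $\psi_j$ are disjoint. At an infeasible point, the value $p(x)$ therefore determines

$$j=\text{the last class containing a violated constraint},\qquad t=\max_{i\in I_j}g_i(x)>0. \tag{11}$$

For classes of size one, this pair is the information used in Strongin's index scheme [8], with the constraints in reverse order.

Within a class we do not learn which constraint has the value $t$. We avoid the need for this label by multiplying the possible equations, a device familiar from generalized principal component analysis [9]. Let $\mathcal Q_j$ be the affine space of functions

$$Q(x,t)=t^{r_j}+\sum_{q=1}^{r_j}A_q(x)\,t^{r_j-q},\qquad A_q\in V_{Dq}. \tag{12}$$

For a finite set $T_j\subset X\times(0,\infty)$, let $\mathcal Q_j(T_j)$ consist of the members that vanish on $T_j$. Call $x$ *admissible* if, for every $j$, some $Q\in\mathcal Q_j(T_j)$ satisfies

$$A_1(x)\ge0,\ \dots,\ A_{r_j}(x)\ge0 .$$

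For a given $x$, this is a linear feasibility problem in the coefficients of the $A_q$. Testing it requires no evaluation.

The algorithm evaluates the best point that has not been excluded. Bounding the number of such optimistic choices by a dimension is also the idea behind the eluder dimension [10].

**Step 1.** List $X$ in nondecreasing order of $f$. Set $T_j:=\emptyset$ for all $j$.

**Step 2.** Advance in the list to the next admissible point $x$, and evaluate $p(x)$.

**Step 3.** If $p(x)>0$, recover $(j,t)$ as in (11), add $(x,t)$ to $T_j$, and return to Step 2.

**Step 4.** Return $x$.

**Lemma 5.1.** *Throughout the algorithm, each $\mathcal Q_j(T_j)$ is nonempty and every feasible point is admissible.*

**Proof.** Put $Q_j^*(x,t)=\prod_{i\in I_j}(t-g_i(x))$. Its coefficient $A_q$ is the $q$th elementary symmetric polynomial in the functions $-g_i$, $i\in I_j$. Thus $A_q\in V_{Dq}$, and $A_q\ge0$ on $S$. By (11), $Q_j^*$ vanishes on $T_j$. ∎

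**Theorem 5.1.** *For a layered rule and any objective $f$, the algorithm returns a minimizer of (1) after at most*

$$1+\sum_{j=1}^m\sum_{q=1}^{r_j}B(n,Dq) \tag{13}$$

*evaluations. If all $r$ jumps are different, the bound is $rB(n,D)+1$, which equals $r(n+1)+1$ for linear constraints.*

**Proof.** By Lemma 5.1, no feasible point is skipped. The algorithm therefore stops at the first feasible point of the list, and this is a minimizer.

Consider an evaluation at an infeasible point $x$, with outcome $(j,t)$. Since $x$ was admissible, some $Q\in\mathcal Q_j(T_j)$ has nonnegative coefficients at $x$. Then

$$Q(x,t)\ge t^{r_j}>0 .$$

Adding $(x,t)$ to $T_j$ excludes this $Q$. By Lemma 5.1, the new $\mathcal Q_j(T_j)$ is a nonempty proper affine subspace of the old one, so its dimension is smaller. The initial dimension is $\sum_{q=1}^{r_j}B(n,Dq)$. Summing over the classes and adding the last evaluation gives (13). ∎

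We can now state how far the single-jump penalties of [1] can be improved.

**Theorem 5.2.**

1. *Let $P$ be the maximum penalty in (2), let $k=Dr\le n/2$, and put $\lambda=k/(n-k+1)$. Then*
$$\binom nk-1\le N(P)\le\frac1{(1-\lambda)^2}\binom nk+1 .$$
*If $k=o(n)$, this rule is asymptotically optimal among all symmetric rules.*

2. *Fix $r$, $D$ and jumps $\delta_1,\dots,\delta_r\ge0$, and define $s$ and $\nu$ as in Theorem 3.2. Consider the regular rules with these jumps, balanced if $D=1$. The least value of $N(P)$ among them is $(\nu+o(1))\binom n{Ds}$, and every layered rule with these jumps attains it asymptotically.*

3. *Fix $r$ and $D$. The least value of $N(P)$ among all penalty rules is $(r+o(1))\binom nD$. A layered rule with $r$ different jumps attains it asymptotically.*

**Proof.** The lower bounds follow from Lemma 2.1 together with Theorem 3.1, Theorem 3.2 and Proposition 3.1, respectively.

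For the upper bound in Part 1, note that $\binom n{i-1}\le\lambda\binom ni$ for $1\le i\le k$. Summing a geometric series twice gives

$$\sum_{q=1}^rB(n,Dq)\le\sum_{i=0}^kB(n,i)\le\frac1{(1-\lambda)^2}\binom nk .$$

For Part 2, exactly $\nu$ terms of (13) have $q=s$. Each equals $\binom n{Ds}+O(n^{Ds-1})$, and all other terms are $O(n^{Ds-1})$. The upper bound in Part 3 is the case $s=1$, $\nu=r$. ∎

With at most $m$ different jumps, the least possible $s$ is $\lceil r/m\rceil$. Among the rules in Part 2, the best order is therefore $n^{D\lceil r/m\rceil}$. By Lemma 2.1, allowing a fixed failure probability $\epsilon<1$ can reduce these asymptotic costs at most by the factor $1-\epsilon$.

**Remark 5.1.** The gain does not rely on infinite precision. If the violations are integers not exceeding $L$, take $p(x)=\max\{iL+v_i(x):v_i(x)>0\}$ outside $S$. This integer is at most $(r+1)L$. It determines (11) for classes of size one, which is all that the proof uses.

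**Remark 5.2.** Theorem 5.1 holds with the same proof for any finite $X\subset\mathbb R^n$, if $B(n,k)$ is replaced by $\binom{n+k}k$. Bounded general integer programs are thus included.

**Remark 5.3.** For the sum penalty with $\rho=1$, the number $\sum_iv_i(x)$ is the largest violation among the $2^r-1$ constraints $\sum_{i\in T}g_i\le0$, $T\ne\emptyset$. These constraints define the same set $S$. For fixed $r$ and $D$, the cost of this penalty therefore lies between the orders $n^{Dr}$ and $n^{D(2^r-1)}$.

## 6. EXAMPLES

**Example 1.** For $r=2$, $D=1$ and $a=\{i,j\}$, construction (5) asks for the minimum of $|x|$ subject to

$$|x|+3x_i\ge3,\qquad |x|+3x_j-3x_i\ge0 .$$

Every point $x\ne a$ with $|x|\le2$ violates exactly one constraint, by $3-|x|$. The index of that constraint shows whether $x_i=0$, but both penalties in (2) discard the index. They require at least $\binom n2-1$ evaluations. The layered rule with two jumps requires at most $2n+3$.

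**Example 2.** Take $100$ variables and $10$ linear constraints, divided into $m$ classes of equal size. Theorems 3.2, 5.1 and 5.2 give the following bounds on $N(P)$ for a layered rule.

| Number of jumps $m$ | Lower bound | Upper bound |
|---|---|---|
| 1 | $1.73\times10^{13}$ | $2.19\times10^{13}$ |
| 2 | $1.43\times10^{8}$ | $1.68\times10^{8}$ |
| 5 | $23\,279$ | $25\,761$ |
| 10 | $959$ | $1\,011$ |

The first lower bound holds for every symmetric rule, and the last for every rule.

## 7. CONCLUSIONS

One jump is enough to make a penalty exact, but it does not identify the violated constraint. With either penalty in (2), the worst-case cost of a 0–1 program is at least of order $n^{Dr}$ for fixed $r$ and $D$, whatever method is used. A separate jump for each constraint preserves exactness and lowers the cost to $(r+o(1))\binom nD$. No function of the violations does asymptotically better.

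Two exponents remain undetermined. The first is that of the sum penalty, which we have shown to be asymptotically no better than the maximum penalty. The second is the best exponent for linear constraints with one jump and an unbalanced continuous part. It lies between $\sqrt{2r}-O(1)$ and $r$.

## REFERENCES

1. Q. Zheng and L. Zhang, Global minimization of constrained problems with discontinuous penalty functions, *Computers Math. Applic.* **37**, 41–58 (1999).
2. R. Messana, R. Chen, A. Lodi and A. Ceselli, Solving 0-1 integer programs with unknown knapsack constraints using membership oracles, arXiv:2405.14090.
3. D. Hausmann, R. Kannan and B. Korte, Exponential lower bounds on a class of knapsack algorithms, *Math. Oper. Res.* **6**, 225–232 (1981).
4. X. Bei, N. Chen and S. Zhang, Solving linear programming with constraints unknown, arXiv:1304.1247.
5. Y. Filmus, Y. Kawase, Y. Kobayashi and Y. Yamaguchi, Tight approximation for unconstrained XOS maximization, arXiv:1811.09045.
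6. S. Droste, T. Jansen and I. Wegener, Upper and lower bounds for randomized search heuristics in black-box optimization, *Theory Comput. Syst.* **39**, 525–544 (2006).
7. B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, *Fund. Math.* **14**, 132–137 (1929).
8. R.G. Strongin and Ya.D. Sergeyev, *Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms*, Kluwer, Dordrecht (2000).
9. R. Vidal, Y. Ma and S. Sastry, Generalized principal component analysis (GPCA), *IEEE Trans. Pattern Anal. Mach. Intell.* **27**, 1945–1959 (2005).
10. D. Russo and B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, *Advances in Neural Information Processing Systems* **26** (2013).
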